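# Orthogonal Super Greedy Algorithm and Exact Rates for Compressible Elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Temlyakov proved that, for an $M$-coherent dictionary and $s\le(2M)^{-1}$, the Orthogonal Super Greedy Algorithm OSGA($s$) has error $O((sm)^{-1/2})$ on the convex hull of the symmetrized dictionary. We strengthen this theorem by replacing the $\ell_1$ norm of the coefficients with their $\ell_1$ tail and a geometrically small remainder. We then find the exact order of the worst-case error on the classes $A_p$, $0<p\le1$, for all $m$ outside an explicit finite interval. For $p<1$ there is a sharp threshold: as $s\to\infty$, OSGA($s$) keeps the asymptotic accuracy of the Orthogonal Greedy Algorithm if and only if $\limsup Ms\ln\ln s<\ln\frac1{1-p}$. Splitting the first iteration into $O(\ln\ln s)$ smaller ones restores this accuracy for all $s\le(2M)^{-1}$.

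## 1 Introduction

The Orthogonal Super Greedy Algorithm (OSGA) selects $s$ elements of a dictionary per iteration, while the Orthogonal Greedy Algorithm (OGA) selects one. By the main theorem of Liu and Temlyakov [5], for an incoherent dictionary $m$ iterations of OSGA carry a guarantee of the same order as $sm$ iterations of OGA. Fang, Lin and Xu [3] reduced the constant and extended the bound to classes wider than the convex hull. A version with thresholding was studied in [6].

These bounds depend on the coefficients only through their $\ell_1$ norm, so they do not improve when the coefficients decay quickly. For OGA such decay is captured by the Lebesgue-type inequality of Livshitz [8]. Lebesgue-type inequalities for OSGA were obtained in [9] for incoherent dictionaries and in [10] under the Restricted Isometry Property. However, a bound by a multiple of the best $K$-term error alone needs at least $K$ iterations for every $s$ (Remark 4.1), so it cannot express a gain by the factor $s$. Xu [11] proved such a gain for sparse signals whose nonzero entries have comparable size.

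In this paper we determine how much of the gain survives for decaying coefficients. The results are stated in Section 2. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 deals with the choice of $s$.

## 2 Weak Orthogonal Super Greedy Algorithm

A dictionary $\mathcal D$ in a real Hilbert space $H$ is a set of unit vectors with dense span. For $M>0$ we call it $M$-coherent if $|\langle g,h\rangle|\le M$ for all distinct $g,h\in\mathcal D$. For $c\in\ell_1(\mathcal D)$ put $\Phi c:=\sum_g c_gg$. For $0<p\le1$, let $A_p(\mathcal D)$ be the closure of $\{\Phi c:\sum_g|c_g|^p\le1\}$. The following algorithm, with $s\in\mathbb N$ and $t\in(0,1]$, was introduced in [5].

**WOSGA($s,t$).** Put $f_0:=f$ and $S_0:=\emptyset$. Iteration $m\ge1$ has three steps.

(1) Choose a set $I_m\subset\mathcal D$ of $s$ elements with
$$\min_{h\in I_m}|\langle f_{m-1},h\rangle|\ge t\sup_{g\in\mathcal D\setminus I_m}|\langle f_{m-1},g\rangle|.$$

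(2) Put $S_m:=S_{m-1}\cup I_m$, and let $P_m$ be the orthogonal projection onto $\operatorname{span}S_m$.

(3) Put $f_m:=f-P_mf$.

The case $t=1$ is OSGA($s$), and OSGA(1) is OGA. As in [5], we assume that the sets $I_m$ exist. Our starting point is the following result.

**Theorem 2.1** ([5, Theorem 2.2]). *If $\mathcal D$ is $M$-coherent, $s\le(2M)^{-1}$ and $f\in A_1(\mathcal D)$, then OSGA($s$) satisfies $\|f_m\|^2\le40.5(sm)^{-1}$.*

For $f=\Phi c+e$, the bound of [3] is $\|f_m\|^2\le\|e\|^2+13.5\|c\|_1^2(sm)^{-1}$. Let $\sigma_K(c)_1$ be the $\ell_1$ norm of $c$ after its $K$ entries of largest modulus are deleted. Our first theorem essentially replaces $\|c\|_1$ by this tail.

**Theorem 2.2.** *Let $\mathcal D$ be $M$-coherent, $s\le(2M)^{-1}$, and $f=\Phi c+e$ with $c\in\ell_1(\mathcal D)$, $e\in H$. Let integers $K,\nu\ge0$ satisfy*
$$K\le(8M)^{-1},\qquad k:=\lfloor3K/s\rfloor+\nu\le(2Ms)^{-1}.$$
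*Then for every $n\ge1$ OSGA($s$) satisfies*
$$\|f_{k+n}\|\le\Big(1+\frac3n\Big)\|e\|+\Big(1+\frac2{\sqrt n}\Big)\Big(\frac3{2sn}\Big)^{1/2}B,$$
*where*
$$B:=\min\big\{\|c\|_1,\ 4\sigma_K(c)_1+8K^{1/2}\|e\|+(4MK)^\nu\|c\|_1\big\}.$$

Taking $K=\nu=0$ (so that $B=\|c\|_1$) and $e\to0$ gives Theorem 2.1 with $\frac32(1+2m^{-1/2})^2\le13.5$ in place of $40.5$. The main gain comes from $K>0$. For example, let $\sigma_K(f)$ be the error of best $K$-term approximation of $f$ from $\mathcal D$.

**Corollary 2.1.** *Let $\mathcal D,s,K,\nu$ be as in Theorem 2.2, with $K\ge1$. For every $f\in H$ and $m\ge4K/s+\nu+1$,*
$$\|f_m\|\le34\,\sigma_K(f)+4(4MK)^\nu\|f\|.$$

We now turn to the classes $A_p(\mathcal D)$. Write $M=(rs)^{-1}$ with an integer $r\ge2$. The hypothesis of Theorem 2.1 is the case $r=2$. For fixed $p$ and $t$, let $E_m(s,r)$ be the supremum of $\|f_m\|$ over all $H$, all $(rs)^{-1}$-coherent dictionaries, all $f\in A_p(\mathcal D)$ and all realizations of WOSGA($s,t$). The constants $C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $p$ and $t$.

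Put $q:=1-p$ and
$$L_k:=s(r-k),\qquad Q_0:=1,\qquad Q_{k+1}:=Q_k^qL_k^p\quad(0\le k<r).$$
Let $\ell$ be the largest $k\le r$ such that $Q_0,\dots,Q_k\le s$. Define
$$N_m:=\begin{cases}Q_m,&m\le\ell,\\ Q_\ell+s(m-\ell),&\ell<m\le r.\end{cases}$$
The number $N_m$ measures how many leading terms of $f$ the algorithm is sure to find in $m$ iterations.

**Theorem 2.3.** *Let $0<p\le1$, $s\ge1$ and $r\ge2$. Then*
$$E_m(s,r)\asymp N_m^{1/2-1/p},\qquad1\le m\le r.\tag{2.1}$$
*With $N:=N_r$, for all $n\ge1$,*
$$\frac{N^{1-1/p}}{(N+sn)^{1/2}}\lesssim E_{r+n}(s,r)\lesssim\frac{N^{1-1/p}}{(N+sn)^{1/2}}+\frac{N^{1/2-1/p}}n.\tag{2.2}$$
*The two sides of (2.2) have the same order when $n\gtrsim s/N$.*

Thus the order is known for all $m$ if $N_r\gtrsim s$. Otherwise we leave it open for $r<m<r+s/N_r$.

For $p=1$ we have $N_m=sm+1$ and recover the rate $(sm)^{-1/2}$. For $s=1$ we have $N_m=m+1$, so the worst-case error of OGA is
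$$E_m(1,M^{-1})\asymp m^{-1/2}\min(m,M^{-1})^{1-1/p}.\tag{2.3}$$
To compare the two algorithms at equal coherence and equal number of terms, put
$$W(s,r):=\limsup_{m\to\infty}\frac{E_m(s,r)}{E_{sm}(1,rs)}.$$

**Theorem 2.4.** *Let $0<p<1$, $s\ge3$, $r\ge2$ and $\lambda:=\ln\ln s/\ln(1/q)$. Then*
$$N_r\asymp s^{1-q^r}+s(r-\lambda)_+,\qquad W(s,r)\asymp\Big(\frac r{s^{-q^r}+(r-\lambda)_+}\Big)^{1/p-1}.\tag{2.4}$$
*Along a sequence of pairs $(s,r)$ with $s\to\infty$ and $M=(rs)^{-1}$, the ratio $W(s,r)$ is bounded if and only if*
$$\limsup Ms\ln\ln s<\ln\frac1{1-p}.$$

At the endpoint $s=(2M)^{-1}$, the error on $A_p(\mathcal D)$ for large $m$ therefore has exact order
$$s^{-(1-p)(2-p)}(sm)^{-1/2}.$$
This is better than Theorem 2.1 by a power of $s$, but worse than OGA by the factor $s^{(1-p)^3/p}$.

A change of the first iteration removes the loss. Let $w:=\lfloor\log_2(s+1)\rfloor$ and $1\le v\le w$. Replace the first iteration by $v$ iterations with parameters $2^{w-v},\dots,2^{w-1}$, in this order. Together they select at most $s$ elements, and we count them as iteration 1.

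**Theorem 2.5.** *Let $\mathcal D$ be $M$-coherent, $s\le(2M)^{-1}$ and $0<p\le1$. Suppose that $v=w$ or $q^v\ln s\le1$. Then for $f\in A_p(\mathcal D)$ the modified algorithm satisfies*
$$\|f_m\|\lesssim(sm)^{-1/2}\min(sm,M^{-1})^{1-1/p},\qquad m=1,2,\dots.$$

By (2.3), this is the worst-case accuracy of $sm$ iterations of OGA. It is reached with $m+O(\ln\ln s)$ orthogonal projections. The choice $v=w$ works for all $p$ at once.

## 3 Rate of convergence

By Gershgorin's theorem, the Gram matrix of $n$ distinct elements of an $M$-coherent dictionary has its spectrum in $[1-(n-1)M,\,1+(n-1)M]$. In particular,
$$\sum_{g\in S}\langle u,g\rangle^2\le(1+M|S|)\|u\|^2,\qquad u\in H,\tag{3.1}$$
for every finite $S\subset\mathcal D$. Estimates like the next one are standard; see, for instance, [4].

**Lemma 3.1.** *Let $S\subset\mathcal D$, $|S|=n<M^{-1}$, and let $P$ be the orthogonal projection onto $\operatorname{span}S$. Then $\|Pg\|^2\le\mu:=nM^2/(1-(n-1)M)$ for $g\in\mathcal D\setminus S$. If $c\in\ell_1(\mathcal D)$ vanishes on $S$, then*
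$$\Big|\frac{\langle\Phi c-P\Phi c,g\rangle}{1+M}-c_g\Big|\le\frac{\|c\|_1}{M^{-1}-n},\qquad g\in\mathcal D.$$

*Proof.* The first claim follows from the lower bound on the spectrum. For $g,h\notin S$ it gives
$$|\langle h-Ph,g\rangle-(1+M)\delta_{gh}|\le M+\mu=\frac{M(1+M)}{1-(n-1)M}\le\frac{1+M}{M^{-1}-n}.$$
Summing over $h$ with weights $|c_h|$ proves the second claim for $g\notin S$. For $g\in S$ its left side is zero. ∎

Fix $f=\Phi c+e$ and put $\eta:=\|e\|$. Let $c^k$ be $c$ with its entries on $S_k$ replaced by zero. The quantities
$$a_k:=\|c^k\|_1,\qquad b_k:=\|c^k\|_2,\qquad x_k:=\|c^k\|_\infty$$
are nonincreasing in $k$. Since $f_k=(I-P_k)(\Phi c^k+e)$, with $P_0:=0$, we have
$$\|f_k\|\le\eta+(b_k^2+Ma_k^2)^{1/2}.\tag{3.2}$$
Put $\zeta_g^k:=|\langle e-P_ke,g\rangle|$. If $|S_k|<M^{-1}$, then Lemma 3.1 and the selection rule give
$$t|c_g|\le|c_h^k|+\frac{2a_k}{M^{-1}-|S_k|}+\zeta_g^k+\zeta_h^k,\qquad g\notin S_{k+1},\ h\in I_{k+1}.\tag{3.3}$$

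The next lemma does not restrict the number of selected elements. It adapts the recursion used in [2] and [5].

**Lemma 3.2.** *Let $s\le(2M)^{-1}$, $m\ge k$ and $n:=m-k+1$. Then*
$$\|f_m\|\le\eta+\sqrt{\tfrac32}\,\Big(\frac{a_k}{t\sqrt{sn}}+\frac{\sqrt2\,b_k}n\Big).$$

*Proof.* We may assume that $\|f_m\|>\eta$. Put $\kappa:=1-\eta/\|f_m\|$, so that $\eta\le(1-\kappa)\|f_i\|$ for $i\le m$.

Let $k<i\le m$ and $\Delta_i:=\|f_{i-1}\|^2-\|f_i\|^2=\|f_{i-1}-f_i\|^2$. Since $f_i$ is orthogonal to $I_i$, inequality (3.1) gives $\sum_{h\in I_i}\langle f_{i-1},h\rangle^2\le\frac32\Delta_i$. Hence $|\langle f_{i-1},g\rangle|\le t^{-1}(3\Delta_i/(2s))^{1/2}$ for $g\notin I_i$. Splitting $c^{i-1}$ into its parts on and off $I_i$, we obtain
$$\kappa\|f_{i-1}\|^2\le\langle f_{i-1},\Phi c^{i-1}\rangle\le(\tfrac32\Delta_i)^{1/2}w_i,\qquad w_i:=\frac{a_k}{t\sqrt s}+(b_{i-1}^2-b_i^2)^{1/2}.$$
Therefore
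$$\|f_i\|^{-2}-\|f_{i-1}\|^{-2}\ge\Delta_i\|f_{i-1}\|^{-4}\ge\tfrac23\kappa^2w_i^{-2}.$$
By (3.2), also $\kappa\|f_k\|\le w_k:=a_k/(t\sqrt s)+b_k$. Summation and the Cauchy–Schwarz inequality give
$$\|f_m\|^{-2}\ge\tfrac23\kappa^2\sum_{i=k}^mw_i^{-2}\ge\tfrac23\kappa^2n^2\Big(\sum_{i=k}^mw_i^2\Big)^{-1}.$$
By Minkowski's inequality, $(\sum w_i^2)^{1/2}\le a_k\sqrt n/(t\sqrt s)+\sqrt2\,b_k$. Since $\kappa\|f_m\|=\|f_m\|-\eta$, the lemma follows. ∎

**Proof of Theorem 2.2.** Here $t=1$. For $i\le k$ we have $|S_i|\le(2M)^{-1}$, so the fraction in (3.3), taken at index $i$, is at most $4Ma_i$.

We first show that $a_k\le B$. Clearly $a_k\le\|c\|_1$, so we may assume $K\ge1$. Put $\sigma:=\sigma_K(c)_1$ and $\xi_g:=|\langle e,g\rangle|$. For $i\le k$ we have $\zeta_g^i=0$ on $S_i$, and Lemma 3.1 gives $\zeta_g^i\le\xi_g+M^{1/2}\eta$ off $S_i$. Consider
$$U:=\{g:|c_g|>\sigma/K\}\cup\{g:\xi_g>(2/K)^{1/2}\eta\}.$$
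The first set has at most $2K$ elements. By (3.1) the second has fewer than $K$. So the inclusion $I_{i+1}\subset U\setminus S_i$ holds for at most $\lfloor3K/s\rfloor$ indices $i$, and it fails for at least $\nu$ indices $i<k$.

When it fails, some $h\in I_{i+1}$ lies in $S_i$ or outside $U$, and then
$$|c_h^i|+\zeta_h^i\le\sigma/K+(2/K)^{1/2}\eta+M^{1/2}\eta.$$
Let $T$ carry the $K$ largest entries of $c$. By (3.1), $\sum_{g\in T}\xi_g\le(9K/8)^{1/2}\eta$. Summing (3.3) over $g\in T\setminus S_{i+1}$ gives
$$a_{i+1}\le2\sigma+\big(\sqrt2+2\sqrt{MK}+\sqrt{9/8}\big)K^{1/2}\eta+4MKa_i\le2\sigma+4K^{1/2}\eta+4MKa_i.$$
We use this inequality $\nu$ times and monotonicity at the other iterations. Since $4MK\le\frac12$, we obtain $a_k\le B$.

Next we estimate $b:=b_{k+1}$. Put $A:=a_k/\sqrt s$ and $\eta':=\sqrt{3/2}\,\eta$. Averaging (3.3) over $h\in I_{k+1}$, and using (3.1) and $4M\le2/s$, we get
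$$|c_g|\le\frac{3a_k-a_{k+1}}s+\frac{\eta'}{\sqrt s}+\zeta_g^k,\qquad g\notin S_{k+1}.\tag{3.4}$$
By (3.1), fewer than $s$ of the numbers $\zeta_g^k$ exceed $\eta'/\sqrt s$, and these have $\ell_2$ norm at most $\eta'$. Hence $\sum_{g\notin S_{k+1}}|c_g|\zeta_g^k\le\eta'(b+A)$.

Multiply (3.4) by $|c_g|$ and sum. Since $a_{k+1}(3a_k-a_{k+1})\le2a_k^2$, we find
$$b^2\le2A^2+2A\eta'+\eta'b,$$
which implies $b\le\sqrt2(A+\eta')$. Lemma 3.2, started at $k+1$, now yields
$$\|f_{k+n}\|\le\eta+\sqrt{\tfrac32}\,\Big(\frac A{\sqrt n}+\frac{2(A+\eta')}n\Big).$$
Together with $A\le B/\sqrt s$, this is the assertion. ∎

**Proof of Corollary 2.1.** Let $\Phi c$ be the orthogonal projection of $f$ onto the span of at most $K$ elements of $\mathcal D$. Then $\sigma_K(c)_1=0$ and $\|c\|_1\le(8K/7)^{1/2}\|f\|$. Apply Theorem 2.2 with $n=\lceil K/s\rceil$. The factor in front of $B$ is at most $(13.5/K)^{1/2}$, and $k+n\le m$. It remains to take the infimum over the chosen elements. ∎

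In the rest of this section $M=(rs)^{-1}$ and $f\in A_p(\mathcal D)$. Choose $f=\Phi c+e$ with $\sum|c_g|^p\le1$ and $\eta\le(rs)^{-1/p}$; here $\eta$ can be taken arbitrarily small. The numbers
$$X_k:=\min(x_k^{-p},rs)\in[1,rs]$$
are nondecreasing, and
$$a_k\le X_k^{1-1/p},\qquad b_k\le X_k^{1/2-1/p}.\tag{3.5}$$

Let $k<r$ and $\delta_k:=X_k^{1-1/p}/L_k$. Then $\eta\le\delta_k$, so (3.3) gives $tx_{k+1}\le|c_h^k|+4\delta_k$ for all $h\in I_{k+1}$. Put $\gamma:=t/8$. We say that iteration $k+1$ has *type I* if $tx_{k+1}\le8\delta_k$. In this case
$$X_{k+1}\ge X_k^q(\gamma L_k)^p.\tag{3.6}$$
Otherwise it has *type II*, and it selects $s$ new elements with $|c_h|>tx_{k+1}/2$. If $d$ of the first $m\le r$ iterations have type II, then $sd(tx_m/2)^p\le1$, and so
$$X_m\ge\gamma sd.\tag{3.7}$$

**Lemma 3.3.** *(i) For $0\le k\le r$ we have $X_k\ge\gamma\min(Q_k,s)$.*

*(ii) If $X_l\ge\gamma_1s$ with $0<\gamma_1\le\gamma$, then $X_m\gtrsim\gamma_1s(m-l+1)$ for $l\le m\le r$.*

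*Proof.* Part (i) follows by induction. At an iteration of type II use (3.7). At an iteration of type I use (3.6) and $L_k\ge s$.

For (ii), put $d:=\lfloor(m-l)/3\rfloor$. The case $d=0$ is trivial. Otherwise consider the $2d$ iterations $k+1$ with $l\le k<l+2d$. For all of them $L_k\ge sd$. If $d$ of them have type II, apply (3.7). If not, $d$ of them have type I. The nondecreasing sequence $Y_k:=X_k/(\gamma_1sd)$ satisfies $Y_l\ge1/d$, and $Y_{k+1}\ge Y_k^q$ at each of these iterations. Thus $Y_m\ge d^{-q^d}\gtrsim1$. ∎

**Proof of the upper bounds in Theorem 2.3.** We have $X_m\gtrsim N_m$ for $m\le r$. For $m\le\ell$ this is Lemma 3.3(i). For $m>\ell$, part (i) gives $X_{\ell+1}\ge\gamma s$, and part (ii) gives $X_m\gtrsim s(m-\ell)\ge N_m/2$.

Since $MX_m\le1$, inequalities (3.2) and (3.5) give $\|f_m\|\le\eta+CN_m^{1/2-1/p}$. Letting $\eta\to0$ proves the upper bound in (2.1). In the same way, Lemma 3.2 with $k=r$ gives
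$$\|f_{r+n}\|\lesssim N^{1-1/p}(sn)^{-1/2}+N^{1/2-1/p}n^{-1}.$$
This proves the upper bound in (2.2) if $sn\ge N$. If $sn<N$, use $\|f_{r+n}\|\le\|f_r\|$ and (2.1). ∎

## 4 Lower bounds

Regular simplices are a known source of extremal examples for coherence conditions [1], [4]. Livshitz [7] showed that, for general dictionaries, OGA may converge at the rate $m^{-1/2}$ even on a finite linear combination. The construction below uses a shifted simplex to force OSGA into such a slow regime.

**Proposition 4.1.** *Let $s,R,K\ge1$ and $0\le j\le R$ be integers, and let $n_0,\dots,n_{j-1}$ be integers in $[1,s/2]$. Put $n_j:=K$ and $n:=sR+K$. Let positive numbers $\theta_0,\dots,\theta_j=:\theta$ satisfy*
$$\theta_{k+1}=\frac{n_k\theta_k}{2(n-sk)},\qquad k<j.\tag{4.1}$$
*There are an $(sR)^{-1}$-coherent dictionary and an element $f=\Phi c$, where $c$ has $n_k$ entries equal to $\theta_k$ for each $k\le j$ and no other nonzero entries, such that every realization of OSGA($s$) has the following properties.*

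*(i) If $j\le m<R$ and $K\ge2s(m-j)$, then $\|f_m\|\gtrsim K^{1/2}\theta$.*

*(ii) If $K\ge2s(R-j)$, then $\|f_m\|\asymp K\theta\,(K+s(m-R+1))^{-1/2}$ for all $m\ge R$.*

*The implied constants are absolute.*

*Proof.* Take vectors $v_1,\dots,v_n$ with $\langle v_i,v_l\rangle=\delta_{il}-1/n$, and an orthonormal sequence $\psi_1,\psi_2,\dots$ orthogonal to them. For $i\ge1$ and $J\ge0$ put
$$\beta_i:=\frac K{4n(i+K+s)},\qquad z_J:=\sum_{i>J}\beta_i\psi_i,\qquad\rho_J:=\|z_J\|^2,\qquad\Lambda_J:=\Big(\frac1n-\rho_J\Big)^{-1}.$$
Comparison with an integral gives
$$\frac{K^2}{32(J+K+s)}\le n^2\rho_J\le\frac{K^2}{16(J+K+s)}.\tag{4.2}$$
Consequently,
$$n<\Lambda_J\le\tfrac{16}{15}n,\qquad\Lambda_J-n=n\Lambda_J\rho_J\le K/15.\tag{4.3}$$
Put $\alpha:=(1-1/n+\rho_0)^{-1}$, so that $1<\alpha\le n/(n-1)\le2$. The dictionary consists of all $\psi_i$ and the unit vectors $g_i:=\sqrt\alpha\,(v_i+z_0)$, $1\le i\le n$; the space $H$ is their closed span. The dictionary is $(sR)^{-1}$-coherent, because $|\langle g_i,g_l\rangle|\le1/(n-1)$ for $i\ne l$ and $|\langle g_i,\psi_l\rangle|\le1/n$. The sets $I_m$ exist, since inner products with $\psi_i$ tend to zero.

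Choose disjoint blocks $B_0,\dots,B_j\subset\{1,\dots,n\}$ with $|B_k|=n_k$, and call the remaining indices *idle*. Let $f:=\sum c_ig_i$, where $c_i=\theta_k$ on $B_k$ and $c_i=0$ at idle indices.

*The residual.* Suppose that the selected elements are $g_i$, $i\in S$, and $\psi_1,\dots,\psi_J$, and that $B_j\not\subset S$. Put
$$\tau:=\frac{\sum_{i\notin S}c_i}{\Lambda_J-|S|}>0.$$
Let $y_i:=\tau$ for $i\in S$ and $y_i:=c_i$ otherwise, so that $\sum y_i=\tau\Lambda_J$. For $F:=\sqrt\alpha\sum y_i(v_i+z_J)$ we compute
$$\langle F,g_i\rangle=\alpha(y_i-\tau),\qquad\langle F,\psi_i\rangle=\sqrt\alpha\,\tau\Lambda_J\beta_i\quad(i>J).\tag{4.4}$$
The element $F$ is orthogonal to the selected elements, and $f-F$ lies in their span. So $F$ is the residual, and
$$\|F\|^2=\langle F,f\rangle=\alpha\sum_{i\notin S}c_i(c_i-\tau).\tag{4.5}$$
Call $|\langle F,g\rangle|$ the *score* of $g$. Every unselected idle index has score $\alpha\tau$. Every $\psi_i$ has a smaller score, since $\Lambda_J\beta_i<1$.

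*The first $j$ iterations.* We claim that, for $k<j$, iteration $k+1$ selects $B_k$ and $s-n_k$ new idle indices. Assume this for the earlier iterations, so that $|S|=sk$ and $J=0$. By (4.1) and (4.3),
$$\tau\ge\frac{n_k\theta_k}{\Lambda_0-sk}\ge\theta_{k+1}\ge\dots\ge\theta_j.$$
Hence all later blocks have scores below $\alpha\tau$. Moreover,
$$n-sk-\sum_{i>k}n_i\ge s(R-k)-s(j-1-k)\ge s.\tag{4.6}$$
Since $\tau(\Lambda_0-sk)\le n_k\theta_k+\tau\sum_{i>k}n_i$ and $\Lambda_0>n$, we obtain $n_k\theta_k>s\tau\ge2n_k\tau$. So the indices of $B_k$ have scores above $\alpha\tau$. By (4.6), at least $s-n_k$ idle indices are available. This proves the claim. After $j$ iterations there remain the block $B_j$ and exactly $s(R-j)$ idle indices.

*Proof of (i).* Before each of the iterations $j+1,\dots,m$, at least $s$ idle indices remain, so no $\psi_i$ is selected. At least $K/2$ indices of $B_j$ are still unselected after iteration $m$. At that moment
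$$\tau\le\frac{K\theta}{K+u},\qquad u:=s+\Lambda_0-n\ge s+\frac{K^2}{32(K+s)}\ge\frac K{64}.$$
Now (4.5) gives $\|f_m\|^2\ge K\theta^2/130$.

*Proof of (ii).* Let $j\le k<R$, and suppose that the iterations $j+1,\dots,k$ selected only new idle indices. Then
$$\tau=\frac{K\theta}{K+s(R-k)+\Lambda_0-n}\in(\theta/2,\theta).$$
The indices of $B_j$ have scores below $\alpha\tau$, so the next iteration again selects only new idle indices. After $R$ iterations, $S$ is the complement of $B_j$.

For this $S$ and any $J$, (4.3) gives $\tau\asymp\theta$ and $\theta-\tau=\tau n\Lambda_J\rho_J/K$. By (4.2),
$$\frac{\sqrt\alpha\,n\rho_J}K<\frac K{8n(J+K+s)}<\beta_{J+s}.$$
In view of (4.4), the next iteration selects exactly $\psi_{J+1},\dots,\psi_{J+s}$. Thus $J=s(m-R)$ after $m\ge R$ iterations, and (4.5) gives
$$\|f_m\|^2=\alpha\theta\tau n\Lambda_J\rho_J\asymp\frac{K^2\theta^2}{J+K+s}.\qquad∎$$

**Proof of the lower bounds in Theorem 2.3.** A realization of OSGA($s$) is also a realization of WOSGA($s,t$), so we may use Proposition 4.1. For $k<\ell$,
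$$Q_{k+1}/Q_k=(L_k/Q_k)^p\ge(r-k)^p.\tag{4.7}$$
This ratio is at least $1$, and at least $2^p$ unless $k=r-1$.

Put $m':=\min(m,r)$, $j':=\min(m',\ell)$ and $A:=20^{1/p}$. Let $j$ be the largest $k\le j'$ with $4AQ_k\le s$, or $j:=0$ if there is none. Take $R:=r+1$ if $m\le r$, and $R:=r$ if $m>r$. Define
$$n_k:=\lceil AQ_k\rceil\quad(k<j),\qquad K:=\lceil AQ_j\rceil+2s(m'-j).$$
Then $n_k\le2AQ_k\le s/2$ for $k<j$.

We have $K\asymp N_{m'}=Q_{j'}+s(m'-j')$. This is clear if $j=j'$. If $j<j'$, then $s/(4A)<Q_{j+1}\le Q_{j'}\le s$. So $j'-j\le C$ by (4.7), and both quantities have order $s(m'-j'+1)$.

For $k<j$ we have $\lceil AQ_j\rceil\le s/2$, and hence $n-sk=s(R-k)+K\le5L_k$. By (4.1),
$$\frac{n_{k+1}\theta_{k+1}^p}{n_k\theta_k^p}\ge\frac{n_{k+1}}{n_k^q(10L_k)^p}\ge\frac{AQ_{k+1}}{(2AQ_k)^q(10L_k)^p}\ge\frac{A^p}{10}=2.$$
Thus $\sum|c_i|^p\le2K\theta^p$, and the choice $\theta:=(2K)^{-1/p}$ gives $f\in A_p(\mathcal D)$. Part (i) of Proposition 4.1 proves the lower bound in (2.1), and part (ii) proves the one in (2.2). ∎

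One dictionary and one element serve for all $m>r$ in this proof.

**Remark 4.1.** Let $s\ge2$, and let all blocks be singletons. For $j<R$, part (i) gives a $(j+1)$-sparse element with $f_j\ne0$, at arbitrarily small coherence. So the last term in Corollary 2.1 cannot be omitted when $m<K$. For $j=R=2$, part (ii) gives a $(2s)^{-1}$-coherent dictionary and a sum of three of its elements, with positive weights, on which OSGA($s$) converges exactly at the rate $m^{-1/2}$. So the restriction on $\nu$ in Theorem 2.2 cannot be dropped.

## 5 Choice of the parameter $s$

**Proof of Theorem 2.4.** We have $Q_k=\prod_{i=1}^kL_{k-i}^{pq^{i-1}}$ and $L_{k-1}\le L_{k-i}\le iL_{k-1}$. Since $\sum_iq^i\ln i<\infty$, it follows that $Q_k\asymp L_{k-1}^{1-q^k}$. Using $q^\lambda\ln s=1$, we rewrite this as
$$Q_k\asymp s\exp(-q^{k-\lambda})(r-k+1)^{1-q^k},\qquad1\le k\le r.\tag{5.1}$$
If $\ell\ge\lambda$, then $Q_{\lceil\lambda\rceil}\le s$, and (5.1) gives $r\le\lambda+C$. So in all cases
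$$(r-\lambda)_+\le r-\ell+C.\tag{5.2}$$

Suppose that $\ell=r$. Then $N_r=Q_r\asymp s^{1-q^r}$. By (5.2), $(r-\lambda)_+\le C$, and $s^{1-q^r}\asymp s$ if $r>\lambda$. The first formula in (2.4) follows.

Suppose that $\ell<r$. Then $N_r\asymp s(r-\ell)$. From $Q_{\ell+1}>s$ and (5.1) we get
$$(\lambda-\ell-1)\ln(1/q)\le q^{\ell+1-\lambda}\le\ln(C(r-\ell)).$$
Hence $\lambda-\ell\le(r-\ell)/2+C$, that is, $r-\ell\le2(r-\lambda)+2C$. In particular $r\ge\lambda-C$, so $s^{1-q^r}\asymp s$. With (5.2) we obtain $r-\ell\asymp1+(r-\lambda)_+$, and the first formula follows again.

By (2.2) and (2.3), $W(s,r)\asymp(rs/N_r)^{1/p-1}$. This is the second formula. Finally, $s^{-q^r}/r\to0$ as $s\to\infty$, uniformly in $r$. So $W$ is bounded exactly when $\liminf(1-\lambda/r)>0$. Since $1/r=Ms$, this is the stated condition. ∎

**Proof of Theorem 2.5.** Put $r:=\lfloor(Ms)^{-1}\rfloor\ge2$. The dictionary is $(rs)^{-1}$-coherent and $rs\asymp M^{-1}$, so we may use the notation of Section 3.

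The $v$ initial iterations select at most $s$ elements, and $rs-s\ge s$. Consider the one with parameter $2^i$, and let $X^{(i)}$ and $X^{(i+1)}$ be the values of $X$ before and after it. The derivation of (3.6) and (3.7), with $L_k$ replaced by $s$, gives
$$X^{(i+1)}\ge\min\{\gamma2^i,\ (X^{(i)})^q(\gamma s)^p\}.$$
Put $Y_i:=X^{(i)}/(2^{i-1/p}\gamma)$. Since $2^i\le s$, we obtain $Y_{i+1}\ge\min(1,Y_i^q)$. Also $Y_{w-v}\ge2^{v-w}\ge1/s$. By the assumption on $v$,
$$Y_w\ge2^{(v-w)q^v}\ge1/3.$$
As $2^w>s/2$, we conclude that $X_1\gtrsim s$.

Lemma 3.3(ii) with $l=1$ involves only the later, unmodified iterations. It gives $X_m\gtrsim sm$ for $m\le r$. The proof of the upper bounds in Theorem 2.3 therefore applies with $sm$ in place of $N_m$. It yields $\|f_m\|\lesssim(sm)^{1/2-1/p}$ for $m\le r$, and $\|f_m\|\lesssim(rs)^{1-1/p}(sm)^{-1/2}$ for $m>r$. ∎
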